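\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand{\la}{\lambda}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\cc{cc}
\DeclareMathOperator\sxdeg{sxdeg}
\DeclareMathOperator\Sym{Sym}
\DeclareMathOperator\ev{ev}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title[Infinitely many projections of spectrahedra]{A Note on the Convex Hull of Infinitely Many Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Sinn proved that projections of spectrahedra are stable under convex hulls of finite unions. We show that infinitely many sets can be allowed, provided that the convex hulls of the finite subfamilies have representations of bounded size. More generally, every pointwise limit of projections of spectrahedra of bounded size is itself such a projection, whether it is closed or not. If the given representations consist of blocks of size one or two, then blocks of size two or three, respectively, suffice for the limit, and this is sharp. For blocks of size three there is no such bound, even for increasing unions of compact sets.
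\end{abstract}

\maketitle

\section{Introduction}
Given real symmetric $k\times k$ matrices $A,B_i,C_j$, we call
\begin{equation}\label{eq:rep}
S=\Big\{x\in\R^n\ \Big|\ \exists z\in\R^m\colon A+\sum_{i=1}^n x_iB_i+\sum_{j=1}^m z_jC_j\succeq 0\Big\}
\end{equation}
a \textit{projection of a spectrahedron of size $k$}. If the matrices are block diagonal, with $s$ blocks of size at most $d$, we say that $S$ has \textit{format} $(d,s)$. The least $d$ for which this can be achieved with some $s$ is the \textit{semidefinite extension degree} $\sxdeg(S)$ of Averkov \cite{Av}. The cases $d=1$ and $d=2$ correspond to linear and to second-order cone programming.

These sets are convex and semialgebraic, and Scheiderer \cite{Sch1} showed that the converse fails. They need not be closed, and the operations that add or remove boundary points have been treated one by one. Helton and Nie \cite{HN} represented the convex hull of finitely many bounded sets \eqref{eq:rep}, and Netzer and Sinn \cite{NS} removed the boundedness by means of additional $2\times2$ blocks. Netzer \cite{Ne} represented relative interiors and certain unions of open faces, and Gouveia and Netzer \cite{GN} represented closures.

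The convex hull in \cite{NS} is an increasing union of convex hulls covered by \cite{HN}, and these all have the same size. We ask whether this fact alone forces it to be a projection of a spectrahedron. Call $S\subseteq\R^n$ a \textit{limit} of a collection of subsets of $\R^n$ if for every finite $F\subseteq\R^n$ there is a member $T$ with $T\cap F=S\cap F$. This is pointwise convergence of indicator functions, and it includes directed unions and directed intersections.

We prove that every limit of projections of spectrahedra of bounded size is a projection of a spectrahedron (Theorem \ref{thm:main}). Representability of an arbitrary set can therefore be tested on its finite subsets, and the result of \cite{NS} extends to infinite families (Corollary \ref{cor:hull}). We also determine how far the extension degree can grow. For limits of sets of a fixed format $(d,s)$, its supremum over all $n$ and $s$ is
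$$2\quad\text{if } d=1,\qquad\quad 3\quad\text{if } d=2,\qquad\quad \infty\quad\text{if } d\geq3,$$
and increasing unions already give these values. In contrast, convex hulls of finite unions never raise the degree beyond $\max\{2,d\}$, see \cite[Proposition 1.6]{Sch2}.

It is known that limits of a semialgebraic family are semialgebraic \cite{MS,vdD}, but this gives no matrix inequality. The closest result on semidefinite representations is the lower semicontinuity of the positive semidefinite rank \cite[Theorem 2.12]{FGPRT}, together with the factorization theorem of \cite{GPT}. That approach works with the linear inequalities valid on a set, and so only sees its closure.

\section{Result}

The phrase ``for small $t$'' means for all $t$ in some interval $(0,t_0)$, where $t_0$ may depend on all other data. We freely use quantifier elimination and semialgebraic choice \cite{BCR}. We first reduce to limits along curves. Reductions of this kind are familiar from \cite{Br,vdD}, and we include a proof of the version that we need.

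\begin{Prop}\label{prop:curve}
Let $(S_y)_{y\in\R^l}$ be a semialgebraic family of subsets of $\R^n$. There are a semialgebraic set $P$ and a semialgebraic map $\gamma\colon P\times(0,1)\to\R^l$ such that every limit $S$ of the family can be written, for some $p\in P$, as
$$S=\{x\in\R^n\mid x\in S_{\gamma(p,t)}\text{ for small }t\}.$$
\end{Prop}

\begin{proof}
Whether $x\in S_y$ depends only on the signs of finitely many polynomials $g_\nu(x,y)$. Let $V\subseteq\R[y]$ be a subspace of finite dimension $v$ that contains $g_\nu(x,\cdot)$ for all $\nu$ and $x$. Let $P$ be the set of all $(r,f_1,\ldots,f_v)\in\{0,\ldots,v\}\times V^v$ for which the system
\begin{equation}\label{eq:lex}
f_i(y)>0\ \ (i\leq r),\qquad f_{i+1}(y)<tf_i(y)\ \ (i<r),\qquad f_i(y)=0\ \ (i>r)
\end{equation}
has a solution $y$ for every $t\in(0,1)$. Let $\gamma$ be a semialgebraic choice of solutions.

Now let $S$ be a limit. The sets $Y_F=\{y\mid S_y\cap F=S\cap F\}$, for finite $F$, are nonempty and satisfy $Y_F\cap Y_{F'}=Y_{F\cup F'}$. So they belong to an ultrafilter $\mathcal U$ on $\R^l$. Each $f\in V$ has a constant sign $\sigma(f)\in\{-1,0,1\}$ on some member of $\mathcal U$, and $\sigma$ makes $V/\sigma^{-1}(0)$ a totally ordered real vector space. In finite dimension every such order is lexicographic, as one sees by separating the positive cone from the origin and using induction. Hence there are a basis $f_1,\ldots,f_v$ of $V$ and an $r$ such that $\sigma(\sum c_if_i)$ is the sign of the first nonzero number among $c_1,\ldots,c_r$, and is $0$ if there is none.

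For each $t$, the conditions \eqref{eq:lex} then hold on a member of $\mathcal U$. So $p=(r,f_1,\ldots,f_v)$ lies in $P$. By \eqref{eq:lex}, for each $f\in V$ the number $f(\gamma(p,t))$ has sign $\sigma(f)$ for small $t$. Given $x$, choose $y\in Y_{\{x\}}$ such that every $g_\nu(x,y)$ has sign $\sigma(g_\nu(x,\cdot))$. For small $t$, the statements $x\in S$, $x\in S_y$ and $x\in S_{\gamma(p,t)}$ are then equivalent.
\end{proof}

We next introduce the cones from which all limits will be built. Let $\R\{t\}$ be the ring of convergent power series, and let $[\,\cdot\,]_N$ denote truncation after the term $t^N$. Consider the convex cone
$$J_{d,N}:=\big\{[G]_N\ \big|\ G\in\Sym_d(\R\{t\}),\ G(t)\succeq0\text{ for small }t\big\}.$$

\begin{Prop}\label{prop:jets}
The cone $J_{d,N}$ is a projection of a spectrahedron. Moreover $\sxdeg(J_{1,N})\leq2$ and $\sxdeg(J_{2,N})\leq3$.
\end{Prop}

\begin{proof}
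Let $G=(g_{ij})\neq0$ be positive semidefinite for small $t$, and let $g_{ii}$ be a diagonal entry of least order. As $g_{ij}^2\leq g_{ii}g_{jj}$, the $i$-th column of $G$ is $g_{ii}v$ with $v\in\R\{t\}^d$. The Schur complement $G-g_{ii}vv^T$ is positive semidefinite for small $t$, and its $i$-th row and column vanish. By induction, $G$ is a sum of terms
\begin{equation}\label{eq:gen}
c\,t^e\,u\,vv^T,
\end{equation}
with a real $c>0$, an integer $e\geq0$, a series $u$ with $u(0)=1$, and a vector $v$ that has an entry equal to $1$. Since $u$ is a square, each term has the form $ww^T$ or $t\,ww^T$. So $J_{d,N}$ consists of all
$$\Big[\sum_{i,j=0}^N t^{i+j}(X_{ij}+tY_{ij})\Big]_N,$$
where $(X_{ij})$ and $(Y_{ij})$ are positive semidefinite real matrices, partitioned into $d\times d$ blocks. This proves the first claim.

The cone $J_{1,N}$ is the Minkowski sum of the conic hulls of the affine spaces $t^e+\R t^{e+1}+\cdots+\R t^N$, for $0\leq e\leq N$. The construction in \cite[Proposition 2.1]{NS} represents these with blocks of size at most $2$.

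For $d=2$, take variables $u_1,\ldots,u_N,x_0,\ldots,x_N$ and put $u=1+\sum u_it^i$ and $x=\sum x_jt^j$. Let $\Lambda$ be the cone of linear functionals $L$ on the polynomials of degree at most $6$ in these variables that satisfy
\begin{equation}\label{eq:three}
L(ww^T)\succeq0\quad\text{for }w=(1,x_j,h)^T,
\end{equation}
for all $j$ and all monomials $h$ of degree at most $3$. It is defined by $3\times3$ blocks and contains all point evaluations. Applying $L$ to the coefficient of each power of $t$, put
$$G_L:=\begin{pmatrix}L(u)&L(ux)\\ L(ux)&L(ux^2)\end{pmatrix}.$$
We claim that $G_L(t)\succeq0$ for small $t$. If $L(1)=0$, then \eqref{eq:three} gives $G_L=0$. Otherwise $L(u)$ has a positive constant term, and we write $\alpha=L(ux)/L(u)=\sum\alpha_jt^j$. The Schur complement of $L(u)$ in $G_L$ is $L(u(x-\alpha)^2)$. By \eqref{eq:three} we have $\beta_j:=L((x_j-\alpha_j)^2)\geq0$, and $\beta_j=0$ implies $L((x_j-\alpha_j)h)=0$ whenever $\deg h\leq3$. The same is trivially true for $j>N$, where we put $x_j=0$. So either $L(u(x-\alpha)^2)$ is zero, or its lowest term is $\beta_jt^{2j}$ for the first $j$ with $\beta_j>0$. This proves the claim.

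Thus $[t^eG_L]_N\in J_{2,N}$ for all $L\in\Lambda$ and $0\leq e\leq N$. Up to interchanging the two coordinates, every truncated term \eqref{eq:gen} arises in this way from a multiple of a point evaluation. So $J_{2,N}$ is a Minkowski sum of $2(N+1)$ linear images of $\Lambda$.
\end{proof}

\begin{Thm}\label{thm:main}
Let $S\subseteq\R^n$ be a limit of sets of format $(d,s)$. Then $S$ is a projection of a spectrahedron, of a size that depends only on $n$, $d$ and $s$. If $d\leq2$, then $\sxdeg(S)\leq d+1$.
\end{Thm}

\begin{proof}
We use Puiseux's theorem in the following uniform version.
\begin{itemize}
\item[$(*)$] For a semialgebraic function $\phi\colon X\times(0,1)\to\R$ there is an integer $D\geq 1$ such that each $\phi(x,\cdot)$ is given, for small $t$, by a convergent Laurent series in $t^{1/D!}$, which is zero or has its lowest exponent of $t$ in $[-D,D]$.
\end{itemize}
Indeed, describe the graph of $\phi$ by sign conditions on nonzero polynomials, and let $D$ bound the sum of their degrees. Fix $x$, and take the product of those polynomials that do not become zero when $x$ is substituted. It vanishes on the graph of $\phi(x,\cdot)$, because this graph has no interior points. So for small $t$ the function $\phi(x,\cdot)$ is a branch of a plane curve of degree at most $D$. Its ramification index is at most $D$, and the Newton polygon gives the bound on the exponent.

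In \eqref{eq:rep} only the span of the $C_j$ matters, so we can fix $m=s\binom{d+1}{2}$ and let all blocks have size exactly $d$. The sets of format $(d,s)$ then form a semialgebraic family $S_y$, with parameter $y=(A,B_i,C_j)$. Take $P$ and $\gamma$ from Proposition \ref{prop:curve}. Choose a semialgebraic map $z(p,x,t)$ that solves the matrix inequality of $S_{\gamma(p,t)}$ at $x$ if there is a solution, and is $0$ otherwise. After replacing $t$ by a fixed power of $t$, we get from $(*)$ an integer $a\geq0$ such that all entries of $\gamma(p,\cdot)$ and $z(p,x,\cdot)$ lie in $t^{-a}\R\{t\}$, for all $p$ and $x$. Multiplying $\gamma$ by $t^a$ does not change the solutions of the inequality. So we may assume that the pencil
$$M_p(t,x,z)=A(t)+\sum_i x_iB_i(t)+\sum_j z_jC_j(t)$$
given by $\gamma(p,t)$ has its coefficients in $\R\{t\}$.

Consider the semialgebraic function
$$\delta(p,x,t):=\min\big\{\eta\geq0\ \big|\ \exists z\in\R^m\colon \|z\|\leq t^{-a-1},\ M_p(t,x,z)+\eta I\succeq0\big\}.$$
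The minimum exists by compactness. By $(*)$ there is an integer $b\geq0$, independent of $p$ and $x$, such that either $\delta(p,x,t)=0$ for small $t$, or $\delta(p,x,t)\geq t^b$ for small $t$. Put $N=a+b$. This number depends only on $n$, $d$ and $s$.

Now fix the $p$ that belongs to $S$. Let $S'$ be the set of all $x\in\R^n$ for which there are polynomials $\zeta_1,\ldots,\zeta_m\in\R[t]$ of degree at most $N$ with
\begin{equation}\label{eq:final}
\Big[t^aA(t)+\sum_i x_i\,t^aB_i(t)+\sum_j\zeta_j(t)C_j(t)\Big]_N\in(J_{d,N})^s.
\end{equation}
The left hand side is affine in $x$ and in the coefficients of $\zeta$. By Proposition \ref{prop:jets}, all assertions follow once we know that $S=S'$.

If $x\in S$, then $M_p(t,x,z(p,x,t))\succeq0$ for small $t$. So $\zeta=[t^az(p,x,t)]_N$ satisfies \eqref{eq:final}, and $x\in S'$.

Conversely, let $x$ and $\zeta$ satisfy \eqref{eq:final}, and put $z=t^{-a}\zeta(t)$. For small $t$ we have $\|z\|\leq t^{-a-1}$, and $t^aM_p(t,x,z)$ differs from a positive semidefinite matrix by $O(t^{N+1})$. So $\delta(p,x,t)=O(t^{b+1})$. By the choice of $b$, this forces $\delta(p,x,t)=0$ for small $t$. Hence $x\in S_{\gamma(p,t)}$ for small $t$, which means $x\in S$.
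\end{proof}

\begin{Rem}
The last step turns a solution modulo a high power of $t$ into a true solution. It is an analogue, for inequalities, of Greenberg's approximation theorem \cite{Gr}. What matters here is that one power of $t$ works for all $x$.
\end{Rem}

\begin{Cor}\label{cor:hull}
\textup{(a)} A set $S\subseteq\R^n$ is a projection of a spectrahedron if and only if there is a $k$ with the following property: for every finite $F\subseteq S$ there is a projection $T$ of a spectrahedron of size $k$ with $F\subseteq T\subseteq S$.

\textup{(b)} Let $(S_i)_{i\in I}$ be any family of subsets of $\R^n$. If the sets $\conv(\bigcup_{i\in I'}S_i)$, for finite $I'\subseteq I$, are projections of spectrahedra of bounded size, then $\conv(\bigcup_{i\in I}S_i)$ is a projection of a spectrahedron. The same holds with intersections in place of convex hulls of unions.
\end{Cor}

\begin{proof}
In (a), necessity is seen by taking $T=S$. For sufficiency let $F\subseteq\R^n$ be finite. A set $T$ with $F\cap S\subseteq T\subseteq S$ satisfies $T\cap F=S\cap F$, so Theorem \ref{thm:main} applies. The sets in (b) are a directed union and a directed intersection, and hence limits.
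\end{proof}

\begin{Cor}
Let $R$ be a real closed field containing $\R$, and let $T\subseteq R^n$ be defined as in \eqref{eq:rep}, with matrices over $R$ and $z\in R^m$. Then $T\cap\R^n$ is a projection of a real spectrahedron.
\end{Cor}

\begin{proof}
Let $F\subseteq\R^n$ be finite. The existence of matrices of the given size for which \eqref{eq:rep} meets $F$ exactly in $T\cap F$ is a first-order statement with real parameters. It holds over $R$, and so over $\R$. Thus $T\cap\R^n$ is a limit of sets of that size.
\end{proof}

\section{Examples}

\begin{Ex}
Let $S_1,\ldots,S_l$ and $T\subseteq S$ be projections of spectrahedra in $\R^n$. With $j$ running through the positive integers, the three sets
$$\bigcup_j\conv\Big(\bigcup_i \big(S_i\cap[-j,j]^n\big)\Big),\qquad \bigcup_j\Big(\big(1-\tfrac1j\big)S+\tfrac1jT\Big),\qquad \bigcap_j\Big(S+\big[-\tfrac1j,\tfrac1j\big]^n\Big)$$
are monotone limits of sets of bounded size, the first one by \cite[Theorem 2.2]{HN}. They are the convex hull from \cite{NS}, the union of open faces from \cite[Theorem 3.8]{Ne}, and the closure of $S$.

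The bound on the size cannot be dropped, even if the limit is semialgebraic. Take a closed convex semialgebraic set that is not a projection of a spectrahedron \cite{Sch1}. Then neither is its relative interior, which is an increasing union of polytopes.
\end{Ex}

\begin{Ex}
Let $S\subseteq\R^n$ be a projection of a spectrahedron, and let $E$ be a real $n\times n$ matrix with real eigenvalues. Along each trajectory $e^{\tau E}x$, every polynomial has constant sign for large $\tau$. So the set of all $x$ whose trajectory eventually stays in $S$ is a limit of the sets $e^{-\tau E}S$. It is therefore a projection of a spectrahedron.
\end{Ex}

The remaining examples show that the statement on the extension degree in Theorem \ref{thm:main} is best possible. For $d=1$ this is clear, since an increasing union of closed intervals can be an open interval, which is not a polyhedron.

\begin{Ex}\label{ex:two}
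The spectrahedra $\{(X,Y)\in\Sym_2(\R)^2\mid 0\preceq Y\preceq jX\}$, for $j=1,2,\ldots$, increase and have format $(2,2)$. We show that their union $S$ has $\sxdeg(S)=3$.

Call a convex set $T$ \textit{stable} if $T+e\subseteq T$ whenever $T$ contains a ray with direction $e$. Let $\widetilde T\subseteq\R^{n+m}$ be defined by finitely many linear matrix inequalities of size at most $2$ and strict linear inequalities. We claim that its projection $T\subseteq\R^n$ is a finite union of stable sets, and use induction on $m$. Let $C$ be the closed cone on which the linear parts of all constraints are positive semidefinite, so that $\widetilde T+C\subseteq\widetilde T$.

Suppose first that no nonzero element of $C$ projects to $0$, as is the case for $m=0$. Let $e\neq0$, and let $p_j\in\widetilde T$ project to $x+je$. An accumulation point of $p_j/\|p_j\|$ lies in $C$, and therefore projects to a positive multiple of $e$. So $T$ is stable.

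Otherwise we may assume that $C$ contains the unit vector of the last auxiliary variable $z_m$. Increasing $z_m$ then preserves each constraint, so $z_m$ can be eliminated from each constraint separately. If its coefficient is zero, the constraint stays, and if it is positive definite, the constraint disappears. In the remaining case the constraint is congruent to $\left(\begin{smallmatrix}\la&\mu\\ \mu&\nu+z_m\end{smallmatrix}\right)\succeq0$, with $\la,\mu,\nu$ affine in the other variables. It is solvable if and only if $\la>0$ or $\la=\mu=0$. The claim follows by induction.

So if $\sxdeg(S)\leq2$, then $S$ is a finite union of stable sets. For each unit vector $v\in\R^2$, one of them contains $(vv^T,\la vv^T)$ for all large $\la$. The same stable set occurs for two linearly independent vectors $v,w$. It then contains $(ww^T,\la ww^T+vv^T)$ for large $\la$, and this point is not in $S$. Hence $\sxdeg(S)\geq3$, and Theorem \ref{thm:main} gives equality.
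\end{Ex}

\begin{Ex}\label{ex:three}
Fix $r\geq2$, and let $\xi$ be the tuple of variables $x_1,\ldots,x_r$, $y$ and $y_{ij}$ for $1\leq i<j\leq r$. Let $K$ be the set of linear functionals $L$ on $\R[\xi]_{\leq3}$ with $L(1)=1$, with $|L(\mu)|\leq1$ for all monomials $\mu$, and with
\begin{equation}\label{eq:LS}
L\big((1\pm u)\,vv^T\big)\succeq0\quad\text{for }v=(1,y_{ij},x_j)^T,
\end{equation}
for all $i<j$ and all variables $u$ in $\xi$. (The factors $1\pm u$ are used as in \cite{LS}.) This is a compact spectrahedron with blocks of size at most $3$. It contains the evaluations $\ev_\xi$ at all points of the open cube $Q=\{\xi\mid\|\xi\|_\infty<1\}$.

For a linear form $g$ put $V_L(g)=L(g^2)-L(g)^2$, which may be negative. For $a=(a_0,\ldots,a_r)\in\R^{r+1}$ put
$$g_{ij}^a=a_0y_{ij}+a_ix_j,\qquad h^a=a_0y+\sum_{i=1}^r a_ix_i,\qquad G_L(a)=\sum_{i<j}V_L(g_{ij}^a).$$
Our example for $d=3$ is the set
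$$S_r:=\big\{(L,\delta)\in K\times[0,1]\ \big|\ \delta\|a\|^2+V_L(h^a)>0\text{ for all }a\neq0\text{ with }G_L(a)=0\big\}.$$
Its properties are proved in the next two propositions.
\end{Ex}

\begin{Prop}\label{prop:union}
The set $S_r$ is the union of an increasing sequence of compact sets of format $(3,s)$, where $s$ depends only on $r$.
\end{Prop}

\begin{proof}
Let $L\in K$ and $g\in\R y_{ij}+\R x_j$, and put $\bar g=g-L(g)$. By \eqref{eq:LS},
$$2V_L(g)=L((1+u)\bar g^2)+L((1-u)\bar g^2)\geq0.$$
If $V_L(g)=0$, the coefficient vector of $\bar g$ lies in the kernel of both matrices in \eqref{eq:LS}. Their first rows give $L(u\bar g)=0$ for all variables $u$, and so $V_L(h+cg)=V_L(h)$ for all linear forms $h$ and all $c\in\R$. Thus $G_L\geq0$, and if $G_L(a)=0$, then adding multiples of the $g_{ij}^a$ to a linear form does not change $V_L$.

For $\epsilon>0$ put
$$X=\sum_{j=1}^r\epsilon^{-j}x_j,\qquad Y=y+\sum_{i<j}\epsilon^{i-j}y_{ij},\qquad \sigma_l=\sum_{i=1}^l\epsilon^ia_i.$$
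We use the following identity, of the kind known from the theory of border rank \cite{BCRL}:
$$h^a_\epsilon:=a_0Y+\sigma_rX=h^a+\sum_{i<j}\epsilon^{i-j}g^a_{ij}+\sum_{i>j}\epsilon^{i-j}a_ix_j.$$
It shows that $V_L(h_\epsilon^a)\to V_L(h^a)$ for $\epsilon\to0$, uniformly on the compact set
$$\Omega=\{(L,a)\mid L\in K,\ \|a\|=1,\ G_L(a)=0\}.$$
For $\eta,\epsilon,\la>0$ consider the compact set
$$T=\big\{(L,\delta)\in K\times[0,1]\ \big|\ (\delta-\eta)\|a\|^2+V_L(h_\epsilon^a)+\la G_L(a)\geq0\text{ for all }a\big\}.$$

We first bound its format. A point $(L,\delta)\in K\times[0,1]$ lies in $T$ if and only if there are binary quadratic forms $W$ and $W_{ij}$ with
$$W(\alpha,\beta)\leq V_L(\alpha Y+\beta X),\qquad W_{ij}(\alpha,\beta)\leq V_L(\alpha y_{ij}+\beta x_j)$$
for all $\alpha,\beta\in\R$, such that the quadratic form
\begin{equation}\label{eq:form}
(\delta-\eta)\|a\|^2+W(a_0,\sigma_r)+\la\sum_{i<j}W_{ij}(a_0,a_i)
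\end{equation}
is positive semidefinite. By a Schur complement, the condition on $W$ is the $3\times3$ inequality $L(vv^T)\succeq\left(\begin{smallmatrix}0&0\\0&W\end{smallmatrix}\right)$ with $v=(1,Y,X)^T$, and similarly for $W_{ij}$. Write \eqref{eq:form} in the coordinates $a_0,\sigma_1,\ldots,\sigma_r$, using $a_i=\epsilon^{-i}(\sigma_i-\sigma_{i-1})$ and $\sigma_0=0$. Its only mixed terms are then $a_0\sigma_i$ and $\sigma_{i-1}\sigma_i$. Completing squares in $\sigma_1,\sigma_2,\ldots$ shows that it is positive semidefinite if and only if it is a sum of positive semidefinite forms in the triples $(a_0,\sigma_{i-1},\sigma_i)$, for $2\leq i\leq r$ (a special case of \cite{AHMR}). So $T$ has format $(3,s)$, with $s$ independent of $\eta,\epsilon,\la$.

Now let $C\subseteq S_r$ be compact. Choose $\eta>0$ such that $\delta+V_L(h^a)>2\eta$ whenever $(L,\delta)\in C$ and $(L,a)\in\Omega$. Next choose $\epsilon$ such that $|V_L(h^a_\epsilon)-V_L(h^a)|<\eta$ on $\Omega$. This gives $T\subseteq S_r$ for every $\la$. On the compact set $C\times\{\|a\|=1\}$, the function $\delta-\eta+V_L(h_\epsilon^a)$ is positive at all zeros of the nonnegative function $G_L(a)$. So $C\subseteq T$ for large $\la$.

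The complement of $S_r$ in $K\times[0,1]$ is a projection of a compact set. Hence $S_r$ is a union of compact sets $C_1,C_2,\ldots$. Starting with $T_0=\emptyset$, choose sets $T_j$ as above with $T_{j-1}\cup C_j\subseteq T_j\subseteq S_r$.
\end{proof}

For the lower bound we pass from a representation to squares of tensors of small rank, as is done for closed sets in \cite{GPT,Sch2}. Here we have to do this on a family of affine sections. We then compare ranks of second derivatives, in the spirit of \cite{MR}.

\begin{Prop}\label{prop:lower}
We have $\sxdeg(S_r)\geq r+2$.
\end{Prop}

\begin{proof}
Suppose that $S_r$ is the projection of the spectrahedron $\widetilde S$ defined by $d\times d$ blocks $M_\nu(L,\delta,z)\succeq0$. We may assume that one block is the constant identity matrix. Fix $a_0=1$, and for a real tuple $w=(a_1,\ldots,a_r,c,(c_{ij})_{i<j})$ put
$$f(\xi,w)=y+\sum_{i=1}^r a_ix_i+c,\qquad f_{ij}(\xi,w)=y_{ij}+a_ix_j+c_{ij}.$$
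Let $Z$ be the set of all $(\xi,w)$ with $\xi\in Q$ at which all $f_{ij}$ vanish.

We first write $f^2$ as a sum of squares on $Z$. Let $\widetilde S_w$ be the section of $\widetilde S$ by the linear equations $L(f_{ij}(\cdot,w)^2)=0$. On this section $0\leq V_L(g^a_{ij})\leq L(f_{ij}(\cdot,w)^2)=0$, so $G_L(a)=0$. Since $V_L(h^a)\leq L(f(\cdot,w)^2)$, the affine function $\delta\|a\|^2+L(f(\cdot,w)^2)$ is positive on $\widetilde S_w$. Hence there are vectors $q_{\nu1}(w),\ldots,q_{\nu d}(w)\in\R^d$ with
\begin{equation}\label{eq:dual}
\delta\|a\|^2+L(f(\cdot,w)^2)=\sum_{\nu,\mu}q_{\nu\mu}(w)^TM_\nu(L,\delta,z)\,q_{\nu\mu}(w)\quad\text{on }\widetilde S_w.
\end{equation}
Indeed, if $\widetilde S_w\neq\emptyset$, restrict to its affine hull and compress each block to its range at a relative interior point. This gives a strictly feasible description of $\widetilde S_w$, so semidefinite duality applies, and the identity block absorbs the nonnegative constant. We choose the maps $q_{\nu\mu}$ to be semialgebraic in $w$.

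For $\xi\in Q$ and $0<\delta\leq1$, the point $(\ev_\xi,\delta)$ lies in $S_r$, because $V_{\ev_\xi}=0$. Choose a preimage in $\widetilde S$, and write each block at this preimage as a sum of $d$ matrices $pp^T$. The preimage lies in $\widetilde S_w$ whenever $(\xi,w)\in Z$. After renumbering, \eqref{eq:dual} gives
$$\delta\|a\|^2+f(\xi,w)^2=\sum_\kappa\langle p_\kappa(\xi,\delta),q_\kappa(w)\rangle^2\quad\text{for }(\xi,w)\in Z,$$
with a fixed finite index set and vectors in $\R^d$. Fix $\xi$, and regard $\langle p_\kappa(\xi,\delta),q_\kappa(\cdot)\rangle$ as a function on $\{w\mid(\xi,w)\in Z\}$. As $\delta$ varies, these functions are pointwise bounded, and they stay in the finite-dimensional space spanned by the coordinates of $q_\kappa$. So they converge in that space along a sequence $\delta\to0$, although the vectors $p_\kappa(\xi,\delta)$ may be unbounded. We obtain vectors $p_\kappa(\xi)\in\R^d$ with
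\begin{equation}\label{eq:sos}
f(\xi,w)^2=\sum_\kappa\langle p_\kappa(\xi),q_\kappa(w)\rangle^2\quad\text{on }Z.
\end{equation}
This is a first-order condition on $\xi$ and the vectors $p_\kappa(\xi)$, so we can choose the $p_\kappa$ to be semialgebraic as well.

Let $Z_0\subseteq Z$ be the nonempty submanifold where $f=0$. Its equations can be solved for $c,c_{ij}$, and also for $y,y_{ij}$. So its projections to the $\xi$-space and to the $w$-space are open maps. Semialgebraic maps are smooth on dense open sets. We can therefore fix a point of $Z_0$ near which all $p_\kappa$ and $q_\kappa$ are smooth. From now on all derivatives are taken at this point.

Every summand in \eqref{eq:sos} vanishes on $Z_0$. If we increase $c$ by $\tau$, we stay in $Z$, and the left hand side becomes $\tau^2$. So one of the functions $\phi=\langle p_\kappa,q_\kappa\rangle$ has $\partial\phi/\partial c\neq0$, and we drop its index $\kappa$. The functions $f$ and $f_{ij}$ are part of a coordinate system, so locally
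\begin{equation}\label{eq:had}
\phi=\alpha f+\sum_{i<j}\alpha_{ij}f_{ij}
\end{equation}
with smooth $\alpha$ and $\alpha_{ij}$. At our point $\alpha=\partial\phi/\partial c=\partial\phi/\partial y$ is nonzero. So $p$ and $q$ are nonzero there, and $\langle p,q\rangle=0$.

Let $\dot\xi$ be a direction in the $\xi$-space in which $f$ and all $f_{ij}$ have derivative zero, and let $\dot w$ be such a direction in the $w$-space. Their components $\dot x_1,\ldots,\dot x_r$ and $\dot a_1,\ldots,\dot a_r$ can be chosen freely and determine the others. Write $\dot p$ and $\dot q$ for the derivatives of $p$ and $q$ in these directions. Differentiating \eqref{eq:had} gives $\langle\dot p,q\rangle=\langle p,\dot q\rangle=0$ and
$$\langle\dot p,\dot q\rangle=\partial_{\dot\xi}\partial_{\dot w}\phi=\alpha\sum_{i=1}^r\dot a_i\dot x_i+\sum_{i<j}\alpha_{ij}\,\dot a_i\dot x_j.$$
The bilinear form on the right is triangular with nonzero diagonal, so its rank is $r$. The form on the left factors through the scalar product on $q^\perp\times p^\perp$. This pairing has rank at most $d-2$, because $\dim q^\perp=d-1$ and $0\neq p\in q^\perp$ lies in its kernel. Hence $d\geq r+2$.
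\end{proof}

\begin{Rem}
By Proposition \ref{prop:union} and \eqref{eq:final}, each $S_r$ can be represented with copies of a single cone $J_{3,N}$. So $\sxdeg(J_{3,N})$ is unbounded in $N$, in contrast to the cases $d=1,2$ of Proposition \ref{prop:jets}.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{AHMR} J. Agler, J. W. Helton, S. McCullough and L. Rodman, Positive semidefinite matrices with a given sparsity pattern, \textit{Linear Algebra Appl.} 107 (1988), 101--149.

\bibitem{Av} G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, \textit{SIAM J. Appl. Algebra Geom.} 3 (2019), 128--151.

\bibitem{BCRL} D. Bini, M. Capovani, F. Romani and G. Lotti, $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication, \textit{Inform. Process. Lett.} 8 (1979), 234--235.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \textit{Real Algebraic Geometry}, Springer, 1998.

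\bibitem{Br} L. Br\"ocker, Families of semialgebraic sets and limits, in: \textit{Real Algebraic Geometry (Rennes, 1991)}, Lecture Notes in Math. 1524, Springer, 1992, 145--162.

\bibitem{vdD} L. van den Dries, Limit sets in o-minimal structures, in: \textit{O-minimal Structures, Lisbon 2003} (M. Edmundo, D. Richardson and A. Wilkie, eds.), Cuvillier, 2005.

\bibitem{FGPRT} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, \textit{Math. Program.} 153 (2015), 133--177; arXiv:1407.4095.

\bibitem{GN} J. Gouveia and T. Netzer, Positive polynomials and projections of spectrahedra, \textit{SIAM J. Optim.} 21 (2011), 960--976.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \textit{Math. Oper. Res.} 38 (2013), 248--264.

\bibitem{Gr} M. J. Greenberg, Rational points in Henselian discrete valuation rings, \textit{Publ. Math. IH\'ES} 31 (1966), 59--64.

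\bibitem{HN} J. W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, \textit{SIAM J. Optim.} 20 (2009), 759--791.

\bibitem{LS} L. Lov\'asz and A. Schrijver, Cones of matrices and set-functions and 0--1 optimization, \textit{SIAM J. Optim.} 1 (1991), 166--190.

\bibitem{MS} D. Marker and C. Steinhorn, Definable types in o-minimal theories, \textit{J. Symbolic Logic} 59 (1994), 185--198.

\bibitem{MR} T. Mignon and N. Ressayre, A quadratic bound for the determinant and permanent problem, \textit{Int. Math. Res. Not.} 2004, no. 79, 4241--4253.

\bibitem{Ne} T. Netzer, On semidefinite representations of non-closed sets, \textit{Linear Algebra Appl.} 432 (2010), 3072--3078; arXiv:0907.2764.

\bibitem{NS} T. Netzer and R. Sinn, A note on the convex hull of finitely many projections of spectrahedra, arXiv:0908.3386 (2009).

\bibitem{Sch1} C. Scheiderer, Spectrahedral shadows, \textit{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

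\bibitem{Sch2} C. Scheiderer, Second-order cone representation for convex sets in the plane, \textit{SIAM J. Appl. Algebra Geom.} 5 (2021), 114--139; arXiv:2004.04196.

\end{thebibliography}

\end{document}
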